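# MS-OGD: Minimax Regret in Online Convex Optimization with Sparse Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization in $\mathbb R^d$ when the learner may change at most $K$ coordinates of its decision per round. Existing methods based on coordinate descent or error feedback multiply the classical $\sqrt T$ regret by at least $\sqrt\tau$, where $\tau=d/K$. We determine the minimax regret up to absolute constants. For $1$-Lipschitz, $\kappa$-smooth losses chosen by an oblivious adversary, comparators in the unit ball, and every $T\ge\tau$, it is

$$
\Theta\Big(\min\Big\{\sqrt{\tau T},\ \sqrt T+\kappa\tau\ln^2\Big(e+\frac{T}{\kappa^2\tau}\Big)\Big\}\Big).
$$

Thus sparsity has a multiplicative price for non-smooth losses and only an additive price for smooth ones, and the squared logarithm is necessary. Randomization is essential: deterministic learners suffer $\Omega(\sqrt{\tau T})$ even on linear losses. Keeping the decisions inside the ball costs at most a further $\widetilde O(\tau)$. With $\tau=T/S$, the same formula gives the high-dimensional minimax regret of learners limited to $S$ switches. For smooth losses on the ball, this removes the factor $\sqrt d$ from the best known bound for lazy online convex optimization.

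## 1 Introduction

In online convex optimization (OCO), a learner chooses $w^t\in\mathbb R^d$ in each round $t=1,\dots,T$ and then observes a convex loss $f_t$. Its regret is

$$
\mathrm{Reg}_T:=\mathbb E\sum_{t=1}^T f_t(w^t)-\min_{\|u\|\le R}\sum_{t=1}^T f_t(u).
$$

Online gradient descent (OGD) has regret $O(\sqrt T)$ in every dimension (Zinkevich, 2003), but it rewrites the whole decision in every round.

**Updating a Decision Can Cost More than Computing It.** A model trained on a server has to be transmitted to the devices that use it. A portfolio changes through individual trades, and a controller may be able to move only a few actuators at once. In these settings the learner can compute freely, but only a few coordinates of the deployed decision can change per round.

**The Apparent Price of Sparsity.** With $K$ changes per round, rewriting the decision takes $\tau=d/K$ rounds. A typical coordinate is therefore about $\tau$ rounds old. This suggests regret $\sqrt{\tau T}$, as in learning with delay $\tau$. We ask whether this price must be paid.

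### 1.1 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_0$ for the number of nonzero entries of $v$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 1.** Each $f_t:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz.

**Assumption 2.** Each $f_t$ has an $H$-Lipschitz gradient, where $H\in(0,\infty]$. The value $H=\infty$ imposes no condition.

**Assumption 3.** The sequence $f_1,\dots,f_T$ is fixed before the learner draws its random bits.

We call such a sequence *admissible*. By rescaling, we take $G=R=1$ and write $\kappa:=HR/G$ for the smoothness constant. In general, all regret bounds are multiplied by $GR$.

**Definition 1.** A learner starts at $w^1=0$. It is

- *$K$-sparse* if $\|w^{t+1}-w^t\|_0\le K$ always holds;
- *$S$-lazy* if, on every admissible sequence, the expected number of rounds with $w^{t+1}\ne w^t$ is at most $S$;
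- *proper* if $\|w^t\|\le1$ always holds.

Except when discussing lazy learners, $K\in\{1,\dots,d\}$ and $\tau:=d/K$. We assume $T\ge\tau$, so that the horizon is long enough for one pass over the coordinates. Define

$$
\Psi:=\min\Big\{\sqrt{\tau T},\ \sqrt T+\kappa\tau\ln^2\Big(e+\frac{T}{\kappa^2\tau}\Big)\Big\},
$$

with $\Psi=\sqrt{\tau T}$ when $\kappa=\infty$.

### 1.2 Related work

**Online Coordinate Descent.** Wang and Banerjee (2014) and Lin et al. (2022) analyze online methods that update one block of coordinates per round. Their regret bounds for convex losses have order $\sqrt T$, with a prefactor that grows with the number of blocks. These methods also aim to save computation, which we do not restrict. Our lower bound applies to them.

**Compressing the Model.** Primal error feedback (Gruntkowska et al., 2023) keeps an exact iterate together with a copy that receives compressed updates. For a fixed non-smooth objective and Top$K$ compression, it has error $O(\sqrt{\tau/T})$ (Sokolov and Richtárik, 2024). For distributed OCO with $\delta$-contractive compressors, Yang et al. (2026) obtain the optimal rate $\sqrt{T/\delta}$. Their lower bound uses a particular compressor that models failed transmissions, so it does not cover learners that design their own sparse updates.

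**Switching Budgets.** Against an adaptive adversary, the minimax regret with $S$ switches is $\Theta(T/\sqrt S)$ (Chen et al., 2020). Randomization helps against oblivious adversaries (Kalai and Vempala, 2005). For this case, Sherman and Koren (2021) prove a lower bound $\Omega(T/S)$. The best upper bound we know is $\widetilde O(\sqrt T+\sqrt d\,T/S)$, which holds on general convex domains (Agarwal et al., 2023, 2024). Lazy learners change many coordinates at once, so they do not satisfy a per-round budget.

**Summary.** To our knowledge, the minimax regret of $K$-sparse learners was not known, with or without smoothness. Table 1 compares the bounds.

*Table 1. Orders of regret. Smooth means $\kappa=1$. The last column allows improper learners.*

| Budget | Losses | Known upper bound | Known lower bound | This paper (tight) |
|---|---|---|---|---|
| $K$ coordinates per round | non-smooth | $\sqrt{\tau T}$ | $\sqrt T$ | $\sqrt{\tau T}$ |
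| $K$ coordinates per round | smooth | $\sqrt{\tau T}$ | $\sqrt T$ | $\sqrt T+\tau\ln^2(eT/\tau)$ |
| $S$ switches, $d\ge4S$ | smooth | $T/\sqrt S$ | $\sqrt T+T/S$ | $\sqrt T+(T/S)\ln^2(eS)$ |

## 2 Contributions

**• An additive price for smooth losses.** We give a $K$-sparse learner, MS-OGD, whose leading regret term is $O(\sqrt T)$ for every $d$, even when $K=1$.

**• A matching lower bound.** Every randomized $K$-sparse learner has regret $\Omega(\Psi)$. This determines the minimax rate for all smoothness levels, including the logarithms.

**• The roles of randomization and properness.** Deterministic learners gain nothing from smoothness. Proper learners lose only an additive $\widetilde O(\tau)$.

**• Dimension-free lazy OCO.** The same arguments determine the minimax regret of $S$-lazy learners in high dimension.

## 3 Cyclic-OGD

We begin with a baseline. It is an online version of the non-smooth error feedback argument (Sokolov and Richtárik, 2024), in which Lipschitz continuity pays for the distance between the exact iterate and its copy.

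**Algorithm 1 (Cyclic-OGD).** Let $b=\lceil\tau\rceil$ and $\eta=1/(2\sqrt{bT})$. Partition the coordinates into sets $J_0,\dots,J_{b-1}$ of size at most $K$, and set $x^1=w^1=0$. In round $t$:

1. Play $w^t$ and compute $g^t\in\partial f_t(x^t)$.
2. Let $x^{t+1}$ be the projection of $x^t-\eta g^t$ onto the ball of radius $1-b\eta$.
3. Obtain $w^{t+1}$ from $w^t$ by copying the coordinates of $x^{t+1}$ in $J_{t\bmod b}$.

**Theorem 1.**

**1. (Upper bound).** Cyclic-OGD is proper and $K$-sparse. Its regret on every admissible sequence is at most $3\sqrt{\tau T}$.

**2. (Deterministic learners).** Every deterministic $K$-sparse learner has regret at least $c\sqrt{\tau T}$ on some sequence of $1$-Lipschitz linear losses.

Any improvement must therefore use randomization.

## 4 MS-OGD

Multiscale OGD (MS-OGD) maintains a deterministic iterate $x^t$ and plays a random, nearly unbiased estimate of it. Most coordinates are refreshed about once in $\tau$ rounds. A few random coordinates are refreshed more often, and they exaggerate the recent movement of $x^t$ to compensate for the others.

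Assume $\tau>4$, and fix an integer $b$ with $8\le b<2\tau$. Set

$$
L:=\lceil\log_2(2\tau/b)\rceil,\qquad \ell_i:=2^ib\quad(0\le i\le L).
$$

Then $L\ge1$ and $2\tau\le\ell_L<4\tau$. Each coordinate $j$ receives a random *level* $I_j\in\{0,\dots,L\}$ and a random integer *phase* $\varphi_j$, with the following property.

**(P)** For each $j$, the phase $\varphi_j$ is uniform modulo $\ell_L$ and independent of $I_j$. For $i<L$, we have $\mathbb P(I_j=i)=p_i\ge\ell_i/(8L\tau)$.

No independence between coordinates is required. This lets us enforce the budget in every round.

**Lemma 1 (Schedule).** There are levels and phases satisfying (P) such that, for every outcome and every $t$, at most $K$ coordinates satisfy $t\equiv\varphi_j\pmod{\ell_{I_j}}$.

For coordinate $j$, let $[t]_i$ be the largest integer $s\le t$ with $s\equiv\varphi_j\pmod{\ell_i}$. For a stepsize $\eta>0$ and a parameter $\nu\ge0$, define

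$$
\psi(x):=\tfrac12\|x\|^2-\eta\nu\ln(1-\|x\|^2).
$$

If $\nu=0$, we omit the second term and the domain is $\mathbb R^d$. If $\nu>0$, the domain is the open unit ball. In both cases $\nabla\psi$ is a bijection onto $\mathbb R^d$.

**Algorithm 2 (MS-OGD).** Draw the schedule from Lemma 1. Let $\beta_i=1/(2\ell_i)$, and set $x^t=z_i^t=0$ for $t\le1$ and $0\le i<L$. In round $t$:

1. Play the vector with coordinates
$$
w_j^t=\begin{cases}
x_j^{[t]_L}+\dfrac1{p_i}\big(x_j^{[t]_i}-x_j^{[t]_{i+1}}\big),& I_j=i<L,\\[2mm]
x_j^{[t]_L},& I_j=L.
\end{cases}\tag{1}
$$
2. Compute $g^t=\nabla f_t(x^t)$ and
$$
h^t=\eta g^t+\frac1{2L}\sum_{i<L}\beta_i(x^t-z_i^t).
$$
3. Update $\nabla\psi(x^{t+1})=\nabla\psi(x^t)-h^t$ and $z_i^{t+1}=z_i^t+\beta_i(x^t-z_i^t)$.

Coordinate $j$ can change only when $t\equiv\varphi_j\pmod{\ell_{I_j}}$, so the learner is $K$-sparse. It uses one gradient per round and stores $O(Ld)$ numbers.

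Formula (1) applies the single-term multilevel estimator of Rhee and Glynn (2015) across time scales. Its variance is governed by

$$
\mathcal B:=\sum_{i<L}\frac1{\ell_i}\sum_{t=1}^T\|x^t-x^{t-\ell_i}\|^2 .
$$

The moving averages $z_i^t$ pull on $x^t$ as in elastic averaging (Zhang et al., 2015). Their purpose is to put a negative multiple of $\mathcal B$ into the regret of $x^t$, which cancels the cost of the variance. Kanade et al. (2012) used negative regret on short intervals to pay for stale decisions, at a single time scale.

**Theorem 2.** Let the losses be admissible with $\kappa<\infty$, and set

$$
\eta=\min\Big\{\frac1{\sqrt{bT}},\ \frac1{100\kappa\tau L^2}\Big\}.
$$

**1. (Unconstrained decisions).** If $\nu=0$, then

$$
\mathrm{Reg}_T\le4\sqrt{bT}+100\kappa\tau L^2 .
$$

**2. (Decisions in the ball).** If $\nu=80\tau L^{3/2}$, then MS-OGD is proper and

$$
\mathrm{Reg}_T\le4\sqrt{bT}+100\kappa\tau L^2+80\tau L^{3/2}\ln(T/\tau)+\tau .
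$$

With $b=8$, the leading term does not depend on $d$ or $K$. One factor $L$ in the second term comes from dividing the update budget among the scales. The other comes from dividing the negative regret among them. The next section shows that both are necessary.

## 5 Lower Bound

**Theorem 3.** For every randomized $K$-sparse learner, proper or not, there is an admissible sequence with $\mathrm{Reg}_T\ge c\Psi$.

The construction has two parts. First, each loss penalizes the distance to a subspace that is far from all sparse vectors. A comparator in this subspace pays no penalty. Over $c\tau$ rounds, however, the learner pays for its distance from a point determined at the start of those rounds.

Second, the linear part of the loss consists of $L$ delayed copies of one random walk, each reduced to signs at a different time scale. The copies are correlated, so the comparator's gain is proportional to $L$. A learner that holds a coordinate fixed for some duration can essentially exploit only the scales near that duration. Its gain per update is therefore independent of $L$.

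A different multiscale process was used by Dekel et al. (2014) for bandits with switching costs.

**Corollary 1.** For all $d$, $K$, $T\ge d/K$ and $\kappa\in(0,\infty]$:

1. The minimax regret of $K$-sparse learners is $\Theta(\Psi)$.
2. The minimax regret of proper $K$-sparse learners lies between $c(\Psi+\tau)$ and $C\big(\Psi+\tau\ln^{5/2}(eT/\tau)\big)$.

For $\kappa=1$, regret $O(\sqrt T)$ is therefore attainable exactly when $K=\Omega(d\ln^2T/\sqrt T)$. Without smoothness, it requires $K=\Omega(d)$ at every horizon.

## 6 Switching Budgets

If all coordinates share one level and one phase, MS-OGD becomes a lazy learner.

**Theorem 4.** Let $1\le S\le T$, and define $\Psi$ with $\tau:=T/S$.

**1. (Upper bound).** In every dimension, there is an $S$-lazy learner with regret at most $C\Psi$. There is also a proper one with regret at most $C(\Psi+\tau\ln^{5/2}(eS))$.

**2. (Lower bound).** If $d\ge4S$, every $S$-lazy learner has regret at least $c\Psi$ on some admissible sequence.

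In particular, for $\kappa=1$, order $\sqrt T\ln^2T$ switches are necessary and sufficient for regret $O(\sqrt T)$ uniformly in the dimension.

## 7 Conclusion and Future Directions

We determined the minimax regret of OCO with sparse updates up to absolute constants. For proper learners on the ball, a polylogarithmic gap remains in the additive term $\tau$. Properness is impossible on some convex domains: the subspace in Fact 3 below allows no sufficiently sparse move. It would be interesting to characterize the domains on which it is affordable.

MS-OGD evaluates gradients at $x^t$. We do not know whether gradients at the played points alone suffice for the same rate.

# APPENDIX

## A Basic Facts and Inequalities

**Fact 1 (Stale coordinates).** Suppose $v_j=x_j^{s_j}-x_j^{s'_j}$ with $s_j,s'_j\in[t-\ell,t]$ for every $j$. Then

$$
\|v\|\le\sum_{s=t-\ell+1}^t\|x^s-x^{s-1}\|.
$$

Indeed, $|v|\le\sum_s|x^s-x^{s-1}|$ coordinatewise, and the triangle inequality applies.

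**Fact 2 (Moments).** For $X\ge0$, Hölder's inequality gives $\mathbb EX\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$. A sum of $q$ independent symmetric variables in $[-1,1]$ has fourth moment at most $3q^2$. A sum of $q$ independent uniform signs has expected absolute value at least $\sqrt{q/2}$ (Szarek, 1976).

The last statement, applied to $f_t(w)=\pm w_1$ with independent signs, shows that every learner has worst-case regret at least $\sqrt{T/2}$.

**Fact 3 (A subspace far from sparse vectors).** There is an absolute $c_0\in(0,1)$ such that every $\mathbb R^d$ has a subspace $U$ with $\dim U\ge d/2$ and

$$
\operatorname{dist}(v,U)\ge c_0\|v\|\quad\text{whenever }\|v\|_0\le c_0d .
$$

*Proof.* Kashin (1977) gives an absolute $a\in(0,1]$ and a subspace $U$ of dimension at least $d/2$ on which $\|u\|_1\ge a\sqrt d\|u\|$. For $u\in U$ and $|J|\le a^2d/4$,

$$
\sqrt d\,\|u_{J^c}\|\ge\|u\|_1-\sqrt{|J|}\,\|u\|\ge\tfrac a2\sqrt d\,\|u\|.
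$$

So every $v$ supported on $J$ satisfies $|\langle u,v\rangle|\le\sqrt{1-a^2/4}\,\|u\|\|v\|$. Hence $\operatorname{dist}(v,U)\ge a\|v\|/2$. Take $c_0=a^2/4$. ∎

## B Missing Proofs for Cyclic-OGD

### B.1 Proof of Theorem 1

**1.** Sparsity holds by construction. Since $b\le T$, we have $b\eta\le1/2$. Each coordinate of $w^t$ is at most $b-1$ rounds old, and $\|x^{s+1}-x^s\|\le\eta$. By Fact 1, $\|w^t-x^t\|\le(b-1)\eta$. In particular, $\|w^t\|\le1$.

For $\|u\|\le1$, the OGD bound against $(1-b\eta)u$ and Lipschitz continuity give

$$
\sum_t\big(f_t(w^t)-f_t(u)\big)\le\frac1{2\eta}+\frac{\eta T}2+(b-1)\eta T+b\eta T\le2\sqrt{bT}\le3\sqrt{\tau T}.
$$

**2.** Let $c_2=10^{-3}$. If $c_2\tau<1$, Fact 2 suffices. Otherwise set $n=\lfloor c_2\tau\rfloor$ and $s=\lfloor c_2d\rfloor\ge1$.

We claim that for any $x,\theta\in\mathbb R^d$ there is a unit vector $v$ whose projection onto

$$
E_J:=\operatorname{span}(x,\theta)+\mathbb R^J
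$$

has norm at most $1/2$ for every coordinate set $J$ of size $s$.

Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. The unit sphere of $E_J$ has a $1/2$-net of size at most $5^{3s}$. If the projection has norm above $1/2$, then $\langle v,y\rangle>1/4$ for some point $y$ of the net. By Hoeffding's inequality, the total failure probability is at most

$$
\binom ds5^{3s}e^{-d/32}\le(125e/c_2)^{c_2d}e^{-d/32}<1 .
$$

This proves the claim.

Split time into $\lfloor T/n\rfloor$ epochs of length $n$, followed by zero losses. At the start of an epoch, let $x$ be the learner's decision and $\theta$ the sum of all previous gradients. Choose $v$ from the claim. During the epoch, set $f_t(w)=\langle g^t,w\rangle$, where $g^t$ is the projection of $v$ onto $\{w^t,\theta\}^\perp$. The learner is deterministic, so this sequence can be computed in advance.

Within the epoch, $\|w^t-x\|_0\le s$. Hence $\operatorname{span}(w^t,\theta)$ lies in some $E_J$, and $\langle g^t,v\rangle\ge3/4$. The gradients of the epoch therefore sum to a vector orthogonal to $\theta$ with norm at least $3n/4$. The learner's loss is zero, so

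$$
\mathrm{Reg}_T=\Big\|\sum_tg^t\Big\|\ge\tfrac34n\sqrt{\lfloor T/n\rfloor}\ge c\sqrt{\tau T}.\qquad∎
$$

## C Missing Proofs for MS-OGD

We construct the schedule, bound the error of the played point, and prove a descent lemma for the exact iterate. Theorem 2 follows by combining the last two.

### C.1 Proof of Lemma 1

Create $n_i=\lceil K\ell_i/(8L)\rceil$ slots of level $i$ for each $i<L$. Since $L\le2^L<4\tau/b\le d/2$,

$$
\sum_{i<L}n_i\le\frac{K\ell_L}{8L}+L\le d .
$$

Add $n_L=d-\sum_{i<L}n_i$ slots of level $L$. The total update rate is

$$
\sum_{i\le L}\frac{n_i}{\ell_i}\le\frac K8+\frac2b+\frac K2\le K .
$$

We assign phases greedily, as in pinwheel scheduling (Holte et al., 1989). Call a slot of level $i$ *active* at the times congruent to its phase modulo $\ell_i$. Process the slots in nondecreasing order of level.

When a slot of level $i$ is reached, the number of earlier slots active at time $t$ is an $\ell_i$-periodic integer function of $t$ with average less than $K$. It is therefore at most $K-1$ on some residue class. Use that residue as the phase. The load never exceeds $K$.

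Finally, match coordinates to slots by a uniformly random permutation, and shift all phases by one independent uniform residue modulo $\ell_L$. The load bound is preserved, and (P) holds with $p_i=n_i/d$. ∎

### C.2 Key Bounds and Descent Lemma

Under Assumption 3, the sequences $x^t$ and $z_i^t$ are deterministic. Define

$$
D_t:=\max_{t-\ell_L<s\le t}\|x^s-x^{s-1}\|.
$$

**Lemma 2 (Key bounds).** Under (P), the points (1) satisfy:

1. $\|\mathbb Ew^t-x^t\|\le bD_t$.
2. $\sum_{t\le T}\mathbb E\|w^t-x^t\|^2\le\sum_{t\le T}b^2D_t^2+4L\tau\mathcal B$.
3. $\|w^t-x^t\|\le20\tau L^{3/2}D_t$ for every outcome.

*Proof.* Write $\delta_{ij}^t=x_j^{[t]_i}-x_j^{[t]_{i+1}}$.

**1.** Since the level is independent of the phase,

$$
\mathbb E[w_j^t\mid\varphi_j]=x_j^{[t]_L}+\sum_{i<L}\delta_{ij}^t=x_j^{[t]_0}.
$$

Averaging over the phase gives $\mathbb Ew^t=\frac1b\sum_{r=0}^{b-1}x^{t-r}$, which implies the claim.

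**2.** The conditional variance of $w_j^t$ is at most $\sum_{i<L}(\delta_{ij}^t)^2/p_i$. Thus

$$
\mathbb E\|w^t-x^t\|^2\le\frac1b\sum_{r=0}^{b-1}\|x^{t-r}-x^t\|^2+\sum_{i<L}\frac1{p_i}\sum_j\mathbb E(\delta_{ij}^t)^2 .
$$

The first term is at most $b^2D_t^2$.

The age $t-[t]_{i+1}$ is uniform on $\{0,\dots,2\ell_i-1\}$. If it is below $\ell_i$, then $\delta_{ij}^t=0$. If it equals $\ell_i+r$, then $\delta_{ij}^t=x_j^{t-r}-x_j^{t-r-\ell_i}$. Hence

$$
\sum_{t=1}^T\sum_j\mathbb E(\delta_{ij}^t)^2=\sum_{t=1}^T\frac1{2\ell_i}\sum_{r=0}^{\ell_i-1}\|x^{t-r}-x^{t-r-\ell_i}\|^2\le\frac12\sum_{t=1}^T\|x^t-x^{t-\ell_i}\|^2 .
$$

Now use $1/p_i\le8L\tau/\ell_i$.

**3.** By Fact 1, the vector $(x_j^{[t]_L}-x_j^t)_j$ has norm at most $\ell_LD_t\le4\tau D_t$. The correction on the coordinates of level $i<L$ has norm at most $2\ell_iD_t/p_i\le16L\tau D_t$. These $L$ corrections have disjoint supports, so their sum has norm at most $16L^{3/2}\tau D_t$. ∎

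**Lemma 3 (Descent lemma).** For all $t$, we have $\|x^{t+1}-x^t\|\le\|h^t\|\le2\eta$. For every $u$ in the domain of $\psi$,

$$
\sum_{t=1}^T\big(f_t(x^t)-f_t(u)\big)\le\frac{\psi(u)+\|u\|^2/4}{\eta}+\eta T-\frac{\mathcal B}{50L\eta}.
$$

*Proof.* Let $e_i^t=x^t-z_i^t$. The function $\psi$ is $1$-strongly convex, so $\|x^{t+1}-x^t\|\le\|h^t\|$. Also,

$$
e_i^{t+1}=(1-\beta_i)e_i^t+x^{t+1}-x^t .
$$

If all steps before time $t$ have norm at most $2\eta$, this recursion gives $\beta_i\|e_i^t\|\le2\eta$. Then $\|h^t\|\le2\eta$, and the first claim follows by induction.

Let $D_\psi$ be the Bregman divergence of $\psi$, and define the Lyapunov function

$$
V^t:=D_\psi(u,x^t)+\frac1{4L}\sum_{i<L}\|z_i^t-u\|^2 .
$$

The three-point identity and strong convexity give

$$
D_\psi(u,x^{t+1})\le D_\psi(u,x^t)-\langle h^t,x^t-u\rangle+\tfrac12\|h^t\|^2 .
$$

By Jensen's inequality, $\frac12\|h^t\|^2\le\eta^2+\frac1{4L}\sum_i\beta_i^2\|e_i^t\|^2$. Moreover,

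$$
\|z_i^{t+1}-u\|^2=\|z_i^t-u\|^2+2\beta_i\langle e_i^t,z_i^t-u\rangle+\beta_i^2\|e_i^t\|^2 .
$$

Combining these relations, we obtain

$$
\begin{aligned}
V^{t+1}&\le V^t-\eta\langle g^t,x^t-u\rangle+\eta^2-\frac1{2L}\sum_{i<L}\beta_i(1-\beta_i)\|e_i^t\|^2\\
&\le V^t-\eta\big(f_t(x^t)-f_t(u)\big)+\eta^2-\frac1{8L}\sum_{i<L}\frac{\|e_i^t\|^2}{\ell_i}.
\end{aligned}\tag{2}
$$

To relate the last term to $\mathcal B$, write

$$
x^t-x^{t-\ell_i}=e_i^t-e_i^{t-\ell_i}+\beta_i\sum_{s=t-\ell_i}^{t-1}e_i^s .
$$

We have $\beta_i\ell_i=1/2$, and $e_i^s=0$ for $s\le1$. Minkowski's inequality therefore gives

$$
\sum_{t=1}^T\|x^t-x^{t-\ell_i}\|^2\le\frac{25}4\sum_{t=1}^T\|e_i^t\|^2 .
$$

Sum (2) over $t$, and use $V^{T+1}\ge0$ and $V^1=\psi(u)+\|u\|^2/4$. ∎

### C.3 Proof of Theorem 2

By smoothness,

$$
\mathbb Ef_t(w^t)\le f_t(x^t)+\langle g^t,\mathbb Ew^t-x^t\rangle+\frac\kappa2\mathbb E\|w^t-x^t\|^2 .
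$$

Lemma 2 and $D_t\le2\eta$ give

$$
\sum_t\big(\mathbb Ef_t(w^t)-f_t(x^t)\big)\le2b\eta T+2\kappa b^2\eta^2T+2\kappa L\tau\mathcal B .
$$

The choice of $\eta$ ensures $2\kappa L\tau\le1/(50L\eta)$ and $2\kappa b\eta\le1/25$. Adding Lemma 3 cancels $\mathcal B$. Since $b\ge8$, we get

$$
\sum_t\big(\mathbb Ef_t(w^t)-f_t(u)\big)\le\frac{\psi(u)+\|u\|^2/4}{\eta}+3b\eta T.\tag{3}
$$

**1. (Unconstrained decisions).** For $\nu=0$ and $\|u\|\le1$, the numerator in (3) is at most $1$. We have $1/\eta\le\sqrt{bT}+100\kappa\tau L^2$ and $3b\eta T\le3\sqrt{bT}$. The bound follows.

**2. (Decisions in the ball).** For $\|u\|\le1$, apply (3) to $u'=(1-\tau/T)u$. Replacing $u$ by $u'$ costs at most $\tau$. Since $1-\|u'\|^2\ge\tau/T$, the barrier adds at most $\nu\ln(T/\tau)$. This proves the regret bound.

To prove properness, interpolate the points $\nabla\psi(x^t)$ linearly in time. Let $x(r)$ be the corresponding primal path, and put $\sigma(r)=1-\|x(r)\|^2$. The dual path has speed at most $2\eta$, and $\nabla^2\psi(x(r))\succeq(2\eta\nu/\sigma(r))I$. Therefore, almost everywhere,

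$$
\|\dot x\|\le\sigma/\nu,\qquad|\dot\sigma|\le2\sigma/\nu .
$$

On $[t-\ell_L,t]$, it follows that $\sigma(r)\le e^{8\tau/\nu}\sigma(t)\le2\sigma(t)$. Thus $D_t\le2\sigma(t)/\nu$. Part 3 of Lemma 2 now gives

$$
\|w^t-x^t\|\le\sigma(t)/2\le1-\|x^t\|,
$$

so $\|w^t\|\le1$. ∎

## D Missing Proofs for the Lower Bound

We draw the losses from a finitely supported distribution and bound the average regret for each fixed value of the learner's random bits. Averaging over those bits then gives a fixed bad sequence.

We may assume $\kappa<\infty$. The case $\kappa=\infty$ follows by using any finite $\kappa\ge\sqrt{T/\tau}$.

### D.1 A Multiscale Process

Fix $n=4^k$, an integer $1\le L\le k$, and $\alpha>0$. An *epoch* consists of $n$ rounds with independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$.

For each $i=1,\dots,L$, split the epoch into consecutive blocks of length $q_i=n/4^i$. For a block $B$, put $\sigma_B=\operatorname{sign}(\sum_{s\in B}\varepsilon_s)$, with $\operatorname{sign}(0)=0$. On the first block, set $\gamma_t^{(i)}=0$. On each later block, set $\gamma_t^{(i)}=\sigma_B/\sqrt{q_i}$, where $B$ is the preceding block. Define

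$$
\gamma_t:=\alpha\sum_{i=1}^L\gamma_t^{(i)}.
$$

Then $\mathbb E\gamma_t=0$ and $|\gamma_t|\le\alpha2^{L+1}/\sqrt n$.

**Lemma 4 (Total drift).** Let $\Gamma$ be the sum of $\gamma_t$ over $m$ independent epochs, and let $M=\alpha L\sqrt{mn}$. Then $\mathbb E\Gamma^2\ge M^2/4$ and $\mathbb E\Gamma^4\le3M^4$.

*Proof.* We have $\Gamma=\alpha\sum_i\sqrt{q_i}\sum_B\sigma_B$. The inner sum runs over the $m(4^i-1)$ blocks of scale $i$ that are not last in their epoch.

At a fixed scale, the $\sigma_B$ are independent and symmetric. By Fact 2, $\sqrt{q_i}\sum_B\sigma_B$ has $L_4$ norm at most $3^{1/4}\sqrt{mn}$. Minkowski's inequality gives the fourth moment bound.

Let $W$ be the sum of all $mn$ signs. By Fact 2, $\mathbb E[\sigma_BW]=\mathbb E|\sum_{s\in B}\varepsilon_s|\ge\sqrt{q_i/2}$. Hence

$$
\mathbb E[\Gamma W]\ge\frac3{4\sqrt2}\alpha Lmn\ge\frac12\alpha Lmn .
$$

Since $\mathbb EW^2=mn$, the Cauchy–Schwarz inequality gives the second moment bound. ∎

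For $r\ge0$, define the Huber function

$$
\phi(r):=\begin{cases}\kappa r^2/2,&r\le1/(2\kappa),\\ r/2-1/(8\kappa),&r>1/(2\kappa).\end{cases}
$$

For any orthogonal projection $P$, the function $w\mapsto\phi(\|Pw\|)$ is convex, $1/2$-Lipschitz and $\kappa$-smooth. The function $r\mapsto\phi(\sqrt r)$ is concave, so Jensen's inequality gives

$$
\phi(\|v\|)\ge\frac1d\sum_{j=1}^d\phi(\sqrt d\,|v_j|).\tag{4}
$$

**Lemma 5 (Gain per update).** Consider one epoch. Let $(\mathcal F_t)_{t=0}^n$ be a filtration on a finite probability space such that $\varepsilon_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Let $y_t\in\mathbb R$ be $\mathcal F_{t-1}$-measurable, and set $N=1+\#\{t<n:y_{t+1}\ne y_t\}$. If $a\in(0,1]$ and $\alpha\le a\sqrt n\,2^{-L-3}$, then

$$
\mathbb E\sum_{t=1}^n\big(\gamma_ty_t+\phi(a|y_t|)\big)\ge-\frac{32\alpha^2}{a^2\kappa}\,\mathbb EN .
$$

*Proof.* We first bound the drift between two stopping times. Let

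$$
Z_t^{(i)}=\mathbb E\Big[\sum_{r>t}\gamma_r^{(i)}\,\Big|\,\mathcal F_t\Big].
$$

Only the block containing $t$ and the next block can contribute, because later blocks are determined by future signs and have mean zero. So $|Z_t^{(i)}|\le2\sqrt{q_i}$.

Take stopping times $s\le s'\le n$, and put $\lambda=\mathbb E[s'-s\mid\mathcal F_s]$. Then

$$
\mathbb E\Big[\sum_{s<t\le s'}\gamma_t^{(i)}\,\Big|\,\mathcal F_s\Big]=Z_s^{(i)}-\mathbb E[Z_{s'}^{(i)}\mid\mathcal F_s].
$$

This has absolute value at most $4\sqrt{q_i}$. It is also at most $\lambda/\sqrt{q_i}$ in absolute value, since $|\gamma_t^{(i)}|\le1/\sqrt{q_i}$.

Use the first bound when $\sqrt{q_i}\le\sqrt\lambda/2$ and the second otherwise. Both resulting series are geometric with ratio $1/2$ and largest term at most $2\sqrt\lambda$. Therefore

$$
\Big|\mathbb E\Big[\sum_{s<t\le s'}\gamma_t\,\Big|\,\mathcal F_s\Big]\Big|\le8\alpha\sqrt\lambda.\tag{5}
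$$

Now split the epoch into intervals on which $y_t$ is constant. Set $s_0=0$. Let $s_{r+1}$ be the first $t$ with $s_r<t<n$ and $y_{t+1}\ne y_t$, or $n$ if there is none. These are stopping times, because $y_{t+1}$ is $\mathcal F_t$-measurable. Also, $N=\sum_r\mathbf 1\{s_r<n\}$.

On the event $\{s_r<n\}$, the process takes a single $\mathcal F_{s_r}$-measurable value $y$ on $(s_r,s_{r+1}]$. There are two cases.

- If $a|y|>1/(2\kappa)$, then $\phi(a|y|)\ge a|y|/4\ge|\gamma_ty|$. The interval contributes a nonnegative amount.
- Otherwise, by (5), its conditional expected contribution is at least
$$
-8\alpha|y|\sqrt\lambda+\frac{\kappa a^2}2y^2\lambda\ge-\frac{32\alpha^2}{a^2\kappa}.
$$

Summing over $r$ proves the lemma. ∎

### D.2 Proof of Theorem 3

Let $U$ and $c_0$ be as in Fact 3, and put $c_1=c_0/2$. If $c_1\tau<4$, then $\Psi\le C\sqrt T$ and Fact 2 suffices. Otherwise let $n=4^k$ be the largest power of $4$ not exceeding $c_1\tau$. Set $m=\lfloor T/n\rfloor$, so that $mn\ge T/2$. For $1\le L\le k$, choose

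$$
\alpha=\min\Big\{c_1\sqrt n\,2^{-L-3},\ \frac{c_1^2\kappa nL}{7680\sqrt T}\Big\}.
$$

Run independent copies $\gamma_{t,j}$ of the process for each coordinate $j$ and each of $m$ epochs. Define

$$
g_j^t=\gamma_{t,j}/\sqrt d,\qquad f_t(w)=\langle g^t,w\rangle+\phi(\operatorname{dist}(w,U)).
$$

After time $mn$, use zero losses. Since $\|g^t\|\le c_1/4$, the sequence is admissible. Let $\mathcal F_t$ be generated by all signs up to time $t$. Then $w^t$ is $\mathcal F_{t-1}$-measurable.

**The comparator.** Let $\theta=\sum_tg^t$. The best point of the unit ball of $U$ has total loss $-\|P_U\theta\|$, where $P_U$ is the orthogonal projection onto $U$. The coordinates of $\theta$ are independent, identically distributed and centered. Lemma 4 and Jensen's inequality give

$$
\mathbb E\|P_U\theta\|^2\ge M^2/8,\qquad\mathbb E\|P_U\theta\|^4\le\mathbb E\|\theta\|^4\le3M^4 .
$$

By Fact 2,

$$
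\mathbb E\|P_U\theta\|\ge M/40\ge\alpha L\sqrt T/60.\tag{6}
$$

**The learner.** Fix an epoch, and let $x$ be its first decision. All decisions in the epoch lie in

$$
A=\{w:\|w-x\|_0\le c_1d\}.
$$

This is a finite union of affine subspaces, so $\operatorname{dist}(\cdot,U)$ attains its minimum on $A$ at some point $\bar w$. This choice follows the decoder argument of Cohen et al. (2009). For $w\in A$, the vector $w-\bar w$ has at most $c_0d$ nonzero entries. By Fact 3,

$$
c_0\|w-\bar w\|\le\operatorname{dist}(w-\bar w,U)\le2\operatorname{dist}(w,U).
$$

Put $y_{t,j}=\sqrt d\,(w_j^t-\bar w_j)$. The last inequality and (4) yield

$$
f_t(w^t)\ge\langle g^t,\bar w\rangle+\frac1d\sum_j\big(\gamma_{t,j}y_{t,j}+\phi(c_1|y_{t,j}|)\big).
$$

The point $\bar w$ is determined before the epoch, so the first term has mean zero. Apply Lemma 5 with $a=c_1$ to each coordinate. The counts $N$ sum to at most $d+Kn\le2d$. Adding over the epochs gives

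$$
\mathbb E\sum_tf_t(w^t)\ge-\frac{64\alpha^2T}{c_1^2\kappa n}\ge-\frac{\alpha L\sqrt T}{120}.\tag{7}
$$

**The number of scales.** Let $\rho=\sqrt{T/(\kappa^2\tau)}$, so that $\sqrt{\tau T}=\kappa\tau\rho$. By (6), (7) and $n>c_1\tau/4$, some admissible sequence has

$$
\mathrm{Reg}_T\ge\frac{\alpha L\sqrt T}{120}\ge c\,\kappa\tau\min\{L2^{-L}\rho,\ L^2\}.\tag{8}
$$

If $\rho\le4$, take $L=1$. Then (8) is at least $c\sqrt{\tau T}\ge c\Psi$.

If $4<\rho\le\tau$, take $L=\min\{k,\lfloor\log_4\rho\rfloor\}$. Then $L2^{-L}\rho\ge L2^L\ge L^2$. Since $k\ge c\ln\tau$, we also have $L\ge c\ln(e+\rho^2)$. So (8) is at least $c\kappa\tau\ln^2(e+\rho^2)$. The larger of this bound and the one in Fact 2 is at least $c\Psi$.

If $\rho>\tau$, then

$$
\kappa\tau\ln^2(e+\rho^2)=\sqrt T\,\frac{\sqrt\tau\,\ln^2(e+\rho^2)}{\rho}\le C\sqrt T,
$$

and Fact 2 alone suffices. ∎

### D.3 Proof of Corollary 1

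**Upper bounds.** Cyclic-OGD is proper and always attains $3\sqrt{\tau T}$. If $\tau\le4$ or $\kappa^2\tau>T$, this is at most $6\Psi$.

Otherwise take $b=\max\{8,\lceil\kappa^2\tau^2/T\rceil\}$. Then

$$
b<2\tau,\qquad\sqrt{bT}\le\sqrt{8T}+\kappa\tau,\qquad L\le\log_2\frac{4T}{\kappa^2\tau}.
$$

Part 1 of Theorem 2 gives

$$
\mathrm{Reg}_T\le12\sqrt T+104\,\kappa\tau\log_2^2\frac{4T}{\kappa^2\tau}.
$$

The better of the two algorithms has regret at most $C\Psi$.

For proper learners, first suppose $\kappa\ge1$. Then $L\le\log_2(4T/\tau)$, so part 2 of Theorem 2 adds at most $C\tau\ln^{5/2}(eT/\tau)$. If $\kappa<1$, run the learner designed for $\kappa=1$. Its regret is at most $C(\sqrt T+\tau\ln^{5/2}(eT/\tau))$, and $\sqrt T\le\Psi$.

**Lower bounds.** Theorem 3 gives $c\Psi$. For a proper learner, also consider $f_t(w)=-d^{-1/2}\sum_jw_j$ in every round. Each round has nonnegative regret. When $t-1\le\tau/4$, the decision has at most $d/4$ nonzero entries, so that round has regret at least $1/2$. The total is at least $\tau/8$. ∎

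## E Missing Proofs for Switching Budgets

### E.1 Proof of Theorem 4

**1.** In Algorithm 1, put all coordinates in $J_0$. The learner then switches at most $T/b\le S$ times, and its regret bound is unchanged.

In Algorithm 2, give all coordinates one common level and one independent common uniform phase. Choose $p_i=\ell_i/(8L\tau)$ for $i<L$. These probabilities sum to at most $1/2$, and the remaining mass goes to level $L$. Property (P) holds. The expected number of switches is at most

$$
T\Big(\sum_{i<L}\frac{p_i}{\ell_i}+\frac1{\ell_L}\Big)\le\frac{5T}{8\tau}\le S .
$$

The proofs of the regret bounds and of properness use the schedule only through (P). The upper bounds in Corollary 1 therefore carry over.

**2.** Let $L_0$ be a large absolute integer, chosen below. If $\tau<4^{L_0}$, Fact 2 suffices. Otherwise let $n=4^k$ be the largest power of $4$ not exceeding $\tau$. Then $m=\lfloor T/n\rfloor\le4S\le d$. For $1\le L\le k$, choose

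$$
\alpha=\min\Big\{\sqrt n\,2^{-L-3},\ \frac{\kappa nL}{6400\sqrt T}\Big\}.
$$

In epoch $j$, use an independent copy of the process and the admissible losses

$$
f_t(w)=\gamma_tw_j+\phi(|w_j|).
$$

After time $mn$, use zero losses.

Apply Lemma 5 with $a=1$ in each epoch. After averaging over the learner's random bits, the counts $N$ have total expectation at most $m+S\le2T/n$. The learner's expected loss is therefore at least

$$
-\frac{64\alpha^2T}{\kappa n}\ge-\frac{\alpha L\sqrt T}{100}.
$$

Let $\Gamma_j$ be the sum of $\gamma_t$ in epoch $j$. Lemma 4 and Fact 2 give $\mathbb E|\Gamma_j|\ge\alpha L\sqrt n/14$. Take the comparator with $u_j=-\operatorname{sign}(\Gamma_j)/\sqrt m$ for $j\le m$ and zeros elsewhere. Since $\phi(r)\le\kappa r^2/2$, its expected loss is at most $-\alpha L\sqrt T/20+\kappa n/2$.

As in (8), there is an absolute $c_3>0$ such that, for each $1\le L\le\min\{k,\log_4\rho\}$, some admissible sequence has

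$$
\mathrm{Reg}_T\ge\kappa\tau\big(c_3L^2-\tfrac12\big).
$$

Choose $L_0$ with $c_3L_0^2\ge1$. The right side is then at least $c_3\kappa\tau L^2/2$ whenever $L\ge L_0$.

If $\rho\ge4^{L_0}$, the last two cases in the proof of Theorem 3 give $c\Psi$. If $\rho<4^{L_0}$, use the construction with the smaller smoothness constant $\kappa'=4^{-L_0}\sqrt{T/\tau}$ and with $L=L_0$. These losses are still admissible, and the regret is at least

$$
\kappa'\tau/2=4^{-L_0}\sqrt{\tau T}/2\ge c\Psi .\qquad∎
$$
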